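# Hall-Type Theorems for Nuclear Norm Inpainting with Deterministic Masks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study which deterministic masks allow nuclear norm minimization to restore an image. For a rank-one image without zero pixels, and any mask meeting every row and column, we express a minimizer through an isotonic regression. Recovery is exact if and only if the mask is connected and satisfies a weighted form of Hall's marriage condition. For images of any rank whose row and column spaces are evenly spread over the tiles of the mask, the same threshold holds up to a margin controlled by the unevenness. The stability constant is independent of the size and the rank. This gives a threshold for compact holes of arbitrary shape in sufficiently evenly spread images. Finally, for tiles of size at least 2 × 2, we classify the masks on which a matrix Hall condition decides, for every image, whether it is a minimizer.

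**Keywords:** convex minimization; image inpainting; nuclear norm; deterministic mask; Hall's theorem

## 1. Introduction

Let $u^0\in\mathbb R^{M\times N}$ be a nonzero image, let $\Lambda$ be the set of its known pixels, and let $P_\Lambda$ set all other pixels to zero. Suantai, Kankam and Cholamjiak [1] proposed a projected forward-backward algorithm and tested it on nuclear norm inpainting. With a closed convex constraint set $\Omega$ and $\mu>0$, this model reads

$$\min_{u\in\Omega}\ \tfrac12\|P_\Lambda(u-u^0)\|_F^2+\mu\|u\|_*. \tag{1}$$

Its exact-fit version, without the constraint set, is

$$\min\{\|u\|_*:\ P_\Lambda u=P_\Lambda u^0\}. \tag{2}$$

We say that $u^0$ is *recovered* if it is the only solution of (2). The experiments in [1] judge an algorithm by its distance from $u^0$. This raises the question of which holes the model itself can fill, and whether a constraint on the pixel range helps.

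For random masks, the theory began with Candès and Recht [2], and the optimal order of sampling is now known [3,4]. Text, scratches and lost blocks, however, are far from random samples.

For a fixed mask, null space conditions [5] are exact, but they quantify over all matrices supported in the hole. Bhojanapalli and Jain [6] proved recovery for regular masks with a large spectral gap, under strong incoherence. Liu et al. [7] assumed a large relative condition number, which for a constant image requires most of every row and column to be known. Capponi and Stojnic [8] analyzed a single missing block exactly.

Even in rank one, (2) can fail when the completion is unique, and Cosse and Demanet [9] used a stronger relaxation for this reason. By a theorem of Chatterjee [10], holes of positive area cannot be filled uniformly over all bounded low-rank images, so some hypothesis on the image is needed.

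In this work, we show that the rectangles inside the missing region govern recovery.

- Theorem 1 solves (2) for *uniform* images and all masks made of tiles, provided that each strip of tiles contains a known tile. This includes rank-one images without zero pixels, with single pixels as tiles.
- Theorem 2 extends the threshold to nearly uniform images of any rank, with a dimension-free stability estimate.
- Theorem 3 makes no assumption on the image. It identifies the masks on which a matrix Hall condition characterizes optimality. Its converse part needs tiles of size at least $2\times2$.
- Theorem 4 treats compact holes of arbitrary shape in images of small discrepancy. Such an image can be recovered from a thin diagonal band. The critical radius of a circular hole in the unit square is $1/\sqrt8$.

To our knowledge, no combinatorial characterization of recovery by (2) for general masks was available, even in rank one.

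Several tools come from elsewhere. Building a contraction from a measure with given marginals goes back to the Schur test and to Arveson [11]. The averaging in Theorem 2 adapts a standard construction of joint quantum measurements [12], and Step 2 of its proof uses the median argument from Cheeger's inequality. Theorem 3 is an analogue of the chordal completion theorem [13], and its case of nested holes is closely related to Arveson's distance formula [14].

Section 2 fixes the notation and collects known lemmas. Section 3 proves the Hall-type theorems, Section 4 applies them to inpainting, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $|z|_A^2=z^TAz$ for $A\succeq0$. Let $u^0=U\Sigma V^T$ be a compact singular value decomposition of rank $r$, and put

$$H^\perp=(Id-UU^T)H(Id-VV^T).$$

Partition the rows into nonempty groups $I_1,\dots,I_m$ and the columns into nonempty groups $J_1,\dots,J_n$. We assume that $\Lambda$ is the union of the *tiles* $I_i\times J_j$ with $(i,j)\in E$, and we regard $E$ as a bipartite graph. Every mask has this form when the groups are singletons. Subscripts denote blocks, so that $u^0_{ij}=U_i\Sigma V_j^T$. Set

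$$A_i=U_i^TU_i,\qquad B_j=V_j^TV_j,\qquad\text{so that}\quad \sum_iA_i=\sum_jB_j=Id.$$

We write $A(S)=\sum_{i\in S}A_i$, and similarly for other families.

**Definition 1.** *An empty rectangle is a product $S\times T$ of nonempty index sets that is disjoint from $E$. For probability vectors $a\in\mathbb R^m$ and $b\in\mathbb R^n$, the Hall number is*

$$h(a,b)=\max\{a(S)+b(T):\ S\times T\text{ is an empty rectangle}\},$$

*with $h(a,b)=0$ if no tile is missing.*

**Definition 2.** *Let $a,b$ be positive probability vectors and $\varepsilon\in[0,1)$. The image is $\varepsilon$-uniform with weights $a,b$ if*

$$A_i\succeq(1-\varepsilon)a_i\,Id,\qquad B_j\succeq(1-\varepsilon)b_j\,Id\qquad\text{for all }i,j.$$

*It is uniform if $\varepsilon=0$, in which case equality holds throughout.*

Let $x,y$ be unit vectors without zero entries. The image $xy^T$ is uniform for singleton groups, with $a_i=x_i^2$ and $b_j=y_j^2$. For any nonzero pattern $W$, the texture $(xy^T)\otimes W$ is uniform with the same weights, its tiles being the copies of $W$.

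**Lemma 1** ([15,16]). *The following hold:*

*(i) $\|LR^T\|_*\le\|L\|_F\|R\|_F$, and every $u$ has a factorization $u=LR^T$ with $\|u\|_*=\frac12(\|L\|_F^2+\|R\|_F^2)$.*

*(ii) The subgradients of $\|\cdot\|_*$ at $u^0$ are the matrices $UV^T+W$ with $W=W^\perp$ and $\|W\|\le1$.*

By (ii), for every $H$,

$$\|u^0+H\|_*\ge\|u^0\|_*+\langle UV^T,H\rangle+\|H^\perp\|_*. \tag{3}$$

Moreover, $u^0$ solves (2) if and only if there is a matrix $Y$ such that

$$Y_{ij}=0\ \text{ for }(i,j)\notin E,\qquad \|Y\|\le1,\qquad YV=U. \tag{4}$$

Here $Y^TU=V$ is automatic, because $\|Y^TU-V\|_F^2\le\|U\|_F^2-2\langle U,YV\rangle+\|V\|_F^2=0$.

A *coupling* of $a$ and $b$ is a nonnegative matrix supported on $E$ with row sums $a$ and column sums $b$.

**Lemma 2** (Weighted Hall theorem [17]). *Probability vectors $a,b$ have a coupling if and only if $h(a,b)\le1$.*

The *domino* is $K_{3,3}$ with two disjoint edges removed. A bipartite graph is *distance-hereditary* if it has no induced domino and no induced cycle of length at least six.

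**Lemma 3** ([18]). *A bipartite distance-hereditary graph with at least one edge has a vertex of degree one, or two vertices on the same side with the same neighbors.*

## 3. Results

We begin with a way to lower the nuclear norm by darkening missing tiles.

**Lemma 4.** *For any image $u^0$ and any $s\in\mathbb R^m$, $t\in\mathbb R^n$, define $u^{s,t}_{ij}=\min\{1,e^{s_i-t_j}\}\,u^0_{ij}$. Then*

$$\|u^{s,t}\|_*\le\frac12\sum_i\operatorname{tr}(A_i\Sigma)e^{s_i}+\frac12\sum_j\operatorname{tr}(B_j\Sigma)e^{-t_j}. \tag{5}$$

*In particular, if an empty rectangle satisfies $A(S)+B(T)\succ Id$, then $u^0$ does not solve (2).*

**Proof.** In $L^2(0,\infty)$, let $\phi_i=1_{(0,e^{s_i})}$ and $\psi_j=e^{-t_j}1_{(0,e^{t_j})}$. Then

$$\langle\phi_i,\psi_j\rangle=\min\{1,e^{s_i-t_j}\},\qquad \|\phi_i\|^2=e^{s_i},\qquad\|\psi_j\|^2=e^{-t_j}.$$

Write these functions as row vectors in an orthonormal basis of their span. With $L_i=U_i\Sigma^{1/2}\otimes\phi_i$ and $R_j=V_j\Sigma^{1/2}\otimes\psi_j$, we have $u^{s,t}=LR^T$. Lemma 1(i) gives (5).

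For the last claim, take $s=-\tau1_S$ and $t=-\tau1_{T^c}$ with $\tau>0$. Then $u^{s,t}$ differs from $u^0$ only on $S\times T$. At $\tau=0$, the right side of (5) equals $\|u^0\|_*$ and has derivative $\frac12\operatorname{tr}((Id-A(S)-B(T))\Sigma)<0$. $\square$

Suppose that $E$ has no isolated vertex and that $a,b$ are positive. Consider the isotonic regression problem

$$\min\ \Psi(s,t)=\frac12\sum_ia_ie^{s_i}+\frac12\sum_jb_je^{-t_j}\quad\text{subject to}\quad s_i\ge t_j\ \text{ for }(i,j)\in E. \tag{6}$$

On a sublevel set, $s$ is bounded above and $t$ is bounded below, and the constraints give the opposite bounds. Since $\Psi$ is strictly convex, (6) has a unique solution.

**Theorem 1.** *Let $u^0$ be uniform with weights $a,b$, let $E$ have no isolated vertex, and let $(s,t)$ solve (6). Then:*

*(i) $u^{s,t}$ solves (2), and the optimal value is $\Psi(s,t)\|u^0\|_*$.*

*(ii) Every solution $u$ of (2) satisfies $\|u_{ij}\|_*\le e^{(s_i-t_j)/2}\|u^0_{ij}\|_*$ on every tile.*

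*(iii) $u^0$ solves (2) if and only if $h(a,b)\le1$. It is recovered if and only if, in addition, $E$ is connected.*

**Proof.** We may assume that $\operatorname{tr}\Sigma=1$. By uniformity, $\|u^0_{ij}\|_*=\sqrt{a_ib_j}$. Let $u=LR^T$ be feasible for (2), factorized as in Lemma 1(i). Then

$$\|L_i\|_F\|R_j\|_F\ge\|u_{ij}\|_*=\sqrt{a_ib_j}\qquad\text{for }(i,j)\in E.$$

Hence the equations $\|L_i\|_F^2=a_ie^{s_i'}$ and $\|R_j\|_F^2=b_je^{-t_j'}$ define a feasible point of (6), and

$$\|u\|_*=\Psi(s',t')\ge\Psi(s,t).$$

On the other hand, $u^{s,t}$ is feasible for (2), and $\|u^{s,t}\|_*\le\Psi(s,t)$ by (5). This proves (i). If $u$ is a solution, then $(s',t')=(s,t)$, and (ii) follows from $\|u_{ij}\|_*\le\|L_i\|_F\|R_j\|_F$.

By (i), $u^0$ is a solution exactly when $(0,0)$ solves (6). The constraints of (6) are linear, so this means that $(a,-b)$ is a nonnegative combination of the vectors $(e_i,-e_j)$ with $(i,j)\in E$. By Lemma 2, this is equivalent to $h(a,b)\le1$.

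Now let $h(a,b)\le1$, let $E$ be connected, and let $u=LR^T$ be a solution as above. Then $s'=0$ and $t'=0$. Put $Z_i=U_i^TL_i/a_i$ and $Z_j'=V_j^TR_j/b_j$. We have $\|Z_i\|_F\le1$, with equality only if $L_i=U_iZ_i$, and likewise for $Z_j'$. On each edge, $Z_iZ_j'^T=\Sigma$, so

$$\|Z_i-Z_j'\|_F^2=\|Z_i\|_F^2+\|Z_j'\|_F^2-2\le0.$$

Thus all these matrices equal a single matrix $Z$ with $ZZ^T=\Sigma$, and $u=UZZ^TV^T=u^0$.

Finally, suppose that $u^0$ is a solution and $E$ is disconnected. Change the signs of the rows and the columns in one component, and average the result with $u^0$. This gives a different solution, in which some missing tiles are zero. $\square$

For example, a nonzero constant square image is recovered if and only if the graph of known pixels is connected and has a perfect matching.

Next, we allow nonuniform images. The matrices $A_i$ and $B_j$ need not commute, so the problem no longer reduces to a scalar one.

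**Theorem 2.** *Let $u^0$ have any rank and be $\varepsilon$-uniform with weights $a,b$. Put $\eta=1-h(a,b)$.*

*(i) If $\eta>2\varepsilon$, then $u^0$ is recovered. Moreover, with $\kappa=\eta^2(\eta-2\varepsilon)/442$,*

$$\|u^0+H\|_*\ge\|u^0\|_*+\kappa\|H\|_*\qquad\text{whenever }P_\Lambda H=0. \tag{7}$$

*(ii) If $(1-\varepsilon)h(a,b)>1$, then $u^0$ does not solve (2).*

**Proof.** Part (ii) follows from Lemma 4. For (i), note that $0<\eta\le1$ and $\varepsilon<1/2$. Put $\theta=1-2\varepsilon/\eta\in(0,1]$.

*Step 1: a certificate.* For each row group $k$, the vector $a^k=(1-\eta)a+\eta e_k$ satisfies $h(a^k,b)\le h(a,b)+\eta=1$. By Lemma 2, there is a coupling $p^k$ of $a^k$ and $b$. Likewise, there is a coupling $q^l$ of $a$ and $(1-\eta)b+\eta e_l$. The average $\bar p=\sum_ka_kp^k$ is a coupling of $a$ and $b$. Define

$$F_k=\frac{2A_k-(2-\eta)a_kId}{\eta},\qquad G_l=\frac{2B_l-(2-\eta)b_lId}{\eta}.$$

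Then $F_k\succeq\theta a_kId$, $G_l\succeq\theta b_lId$ and $\sum_kF_k=\sum_lG_l=Id$. Set

$$\Pi'_{ij}=\sum_kp^k_{ij}F_k,\qquad\Pi''_{ij}=\sum_lq^l_{ij}G_l,\qquad\Pi_{ij}=\tfrac12(\Pi'_{ij}+\Pi''_{ij}).$$

These matrices are positive semidefinite and vanish off $E$. Their sums are

$$\sum_j\Pi'_{ij}=2A_i-a_iId,\quad\sum_i\Pi'_{ij}=b_jId,\quad\sum_j\Pi''_{ij}=a_iId,\quad\sum_i\Pi''_{ij}=2B_j-b_jId. \tag{8}$$

Hence $\Pi$ has row sums $A_i$ and column sums $B_j$. It follows that

$$Y_{ij}=U_iA_i^{-1}\Pi_{ij}B_j^{-1}V_j^T$$

satisfies $YV=U$ and $Y^TU=V$. Therefore $Y=UV^T+W$ with $W=W^\perp$.

For unit vectors $x\in\mathbb R^M$ and $y\in\mathbb R^N$, put $\xi_i=A_i^{-1}U_i^Tx_i$ and $\zeta_j=B_j^{-1}V_j^Ty_j$. The vectors $U_i\xi_i$ and $V_j\zeta_j$ are orthogonal projections of $x_i$ and $y_j$. Thus,

$$\sum_i|\xi_i|_{A_i}^2\le1,\quad\sum_j|\zeta_j|_{B_j}^2\le1,\quad\sum_ia_i|\xi_i|^2\le2,\quad\sum_jb_j|\zeta_j|^2\le2. \tag{9}$$

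Let $Q\le2$ be the sum of the first two quantities in (9). Let $\mathcal E=\sum_{i,j}|\xi_i-\zeta_j|^2_{\Pi_{ij}}$, and define $\mathcal E'$ and $\mathcal E''$ in the same way from $\Pi'$ and $\Pi''$. Expanding the squares gives

$$2x^TYy=Q-\mathcal E. \tag{10}$$

*Step 2: the norm of $W$.* Suppose that $U^Tx=0$ and $V^Ty=0$. We first consider one coordinate of the vectors $\xi_i,\zeta_j$, keeping the same notation. Let $c$ be a median of the numbers $\xi_i$ under the weights $a$. Put $\varphi(z)=(z-c)|z-c|$ and define $\alpha,\beta,\gamma\ge0$ by

$$\alpha^2=\sum_ia_i(\xi_i-c)^2,\qquad\beta^2=\sum_jb_j(\zeta_j-c)^2,\qquad\gamma^2=\sum_{i,j}\bar p_{ij}(\xi_i-\zeta_j)^2.$$

The marginals of $p^k$ give

$$\sum_{i,j}p^k_{ij}(\varphi(\xi_i)-\varphi(\zeta_j))=\eta\varphi(\xi_k)-\nu,$$

where $\nu$ does not depend on $k$. Zero is a median of the numbers $\varphi(\xi_k)$, and a median minimizes the mean absolute deviation. Hence

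$$\eta\alpha^2\le\sum_ka_k|\eta\varphi(\xi_k)-\nu|\le\sum_{i,j}\bar p_{ij}|\xi_i-\zeta_j|\big(|\xi_i-c|+|\zeta_j-c|\big)\le\gamma(\alpha+\beta).$$

Also $\beta\le\alpha+\gamma$. Considering the cases $\alpha>\gamma$ and $\alpha\le\gamma$, we obtain $\alpha\le3\gamma/\eta$ and $\beta\le4\gamma/\eta$.

We now sum over the coordinates and use $\Pi'_{ij}\succeq\theta\bar p_{ij}Id$. This gives $c\in\mathbb R^r$ with

$$\sum_ia_i|\xi_i-c|^2\le\frac{9\mathcal E'}{\theta\eta^2},\qquad\sum_jb_j|\zeta_j-c|^2\le\frac{16\mathcal E'}{\theta\eta^2}.$$

By (8) and the triangle inequality for the seminorm defined by $\Pi'$,

$$\sum_i|\xi_i-c|^2_{2A_i-a_iId}\le\Big(\sqrt{\mathcal E'}+\Big(\sum_jb_j|\zeta_j-c|^2\Big)^{1/2}\Big)^2\le\frac{25\mathcal E'}{\theta\eta^2}.$$

Since $\sum_iA_i\xi_i=U^Tx=0$, it follows that

$$\sum_i|\xi_i|_{A_i}^2\le\sum_i|\xi_i-c|^2_{A_i}\le\frac{17\mathcal E'}{\theta\eta^2}.$$

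Exchanging rows and columns gives the same bound for $\sum_j|\zeta_j|^2_{B_j}$, with $\mathcal E''$ in place of $\mathcal E'$. Thus $Q\le34\mathcal E/(\theta\eta^2)$, and (10) yields $\|W\|\le1-\theta\eta^2/34$.

If $P_\Lambda H=0$, then $0=\langle Y,H\rangle=\langle UV^T,H\rangle+\langle W,H^\perp\rangle$. From (3), we get

$$\|u^0+H\|_*-\|u^0\|_*\ge\frac{\theta\eta^2}{34}\|H^\perp\|_*. \tag{11}$$

*Step 3: control of $H$ by $H^\perp$.* Let $X\in\mathbb R^{M\times r}$ with $\|X\|\le1$. Put $K_i=U_i^TX_i$ and $K=\sum_iK_i=U^TX$, so that $\|K\|\le1$. Define

$$\Theta_{ij}=\frac1\eta\sum_kp^k_{ij}K_k+\frac12K\Pi''_{ij}-\Big(\frac1\eta-\frac12\Big)\bar p_{ij}K.$$

By (8) and the marginals of $p^k$, we have $\sum_j\Theta_{ij}=K_i$ and $\sum_i\Theta_{ij}=KB_j$. The numbers $w_{ij}=p^i_{ij}/a^i_i$ satisfy $\sum_jw_{ij}=1$ and $0\le w_{ij}\le b_j/\eta$. Let $\tilde X_i=(Id-U_iA_i^{-1}U_i^T)X_i$ and

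$$Z_{ij}=\big(U_iA_i^{-1}\Theta_{ij}+w_{ij}\tilde X_i\big)B_j^{-1}V_j^T.$$

Then $Z$ vanishes off $E$, $ZV=X$ and $U^TZ=KV^T$. Hence $Z=XV^T+Z^\perp$.

To bound $\|Z\|$, take arbitrary unit vectors $x,y$, with $\xi,\zeta$ as in (9). Then

$$x^TZy=\sum_{i,j}\xi_i^T\Theta_{ij}\zeta_j+\sum_{i,j}w_{ij}x_i^T\tilde X_i\zeta_j. \tag{12}$$

By the Cauchy–Schwarz inequality and (9),

$$\Big|\sum_{k,i,j}p^k_{ij}\langle U_k\xi_i,X_k\zeta_j\rangle\Big|^2\le\Big((1-\eta)\sum_ia_i|\xi_i|^2+\eta\sum_k|\xi_k|^2_{A_k}\Big)\sum_jb_j|X\zeta_j|^2\le4.$$

In the same way, (8) and (9) give

$$\Big|\sum_{i,j}\xi_i^TK\Pi''_{ij}\zeta_j\Big|\le2,\qquad\Big|\sum_{i,j}\bar p_{ij}\xi_i^TK\zeta_j\Big|\le2.$$

So the first sum in (12) is at most $4/\eta$. The second is at most

$$\Big(\sum_{i,j}w_{ij}|x_i|^2\Big)^{1/2}\Big(\frac1\eta\sum_{i,j}b_j|X_i\zeta_j|^2\Big)^{1/2}\le\sqrt{2/\eta}\le\frac2\eta.$$

Therefore $\|Z\|\le6/\eta$.

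If $P_\Lambda H=0$, then $0=\langle Z,H\rangle=\langle X,HV\rangle+\langle Z,H^\perp\rangle$. Taking the supremum over $X$ gives $\|HV\|_*\le6\|H^\perp\|_*/\eta$. By symmetry, $\|U^TH\|_*$ has the same bound. Since

$$H=H^\perp+HVV^T+UU^TH(Id-VV^T),$$

we obtain $\|H\|_*\le13\|H^\perp\|_*/\eta$. Together with (11), this proves (7). $\square$

**Remark 1.** The margin in (i) is optimal within a factor of two. Suppose that $0\le\eta<\varepsilon$, and choose $(k,l)$ in an empty rectangle attaining $h(a,b)$. A rank-one image with $A=(1-\varepsilon)a+\varepsilon e_k$ and $B=(1-\varepsilon)b+\varepsilon e_l$ is $\varepsilon$-uniform. It has $A(S)+B(T)=(1-\varepsilon)(1-\eta)+2\varepsilon>1$, so it is not a solution.

We now drop all assumptions on the image. Let $\Gamma(S)$ be the set of neighbors of $S$ in $E$. The *matrix Hall condition* is

$$A(S)\preceq B(\Gamma(S))\qquad\text{for all }S\subset\{1,\dots,m\}. \tag{13}$$

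Equivalently, $A(S)+B(T)\preceq Id$ for every empty rectangle. In particular, it is symmetric in rows and columns.

**Theorem 3.** *Every image that solves (2) satisfies (13). Consider the following statements:*

*(i) $E$ is distance-hereditary.*

*(ii) Every image satisfying (13) solves (2).*

*(iii) Every rank-two image satisfying (13) solves (2).*

*Then (i) implies (ii). If every group contains at least two indices, all three statements are equivalent.*

**Proof.** If (4) holds, then $U_S=Y_{S,\Gamma(S)}V_{\Gamma(S)}$, which gives (13).

For the rest of the proof, consider arbitrary families $A_i,B_j\succeq0$ with a common sum $C$. Call the pair $(A,B)$ *linked* if (4) has a solution for some factors satisfying $U_i^TU_i=A_i$ and $V_j^TV_j=B_j$. Two factors of the same matrix differ by a partial isometry, so this property does not depend on the factors. A sum of linked pairs is linked: stack the factors and take the direct sum of the contractions.

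*(i) implies (ii).* We show by induction on $m+n$ that every pair satisfying (13) is linked. If $E$ has no edge, then (13) forces $C=0$. Otherwise, Lemma 3 and symmetry leave two cases.

Suppose that two rows $i,i'$ have the same neighbors. Merge them into one row carrying $A_i+A_{i'}$. Condition (13) persists, so the merged pair is linked. Using the stack of $U_i$ and $U_{i'}$ as the factor of the merged row shows that $(A,B)$ is linked.

Suppose that row $i$ has the single neighbor $j$. Then $A_i\preceq B_j$. Delete row $i$ and replace $B_j$ by $B_j-A_i$. The new pair satisfies (13): if $j\in\Gamma(S)$, apply the old condition to $S\cup\{i\}$, and otherwise nothing changes. Hence it is linked. The pair that places $A_i$ at both $i$ and $j$, and zero elsewhere, is also linked. Their sum is $(A,B)$.

*(iii) implies (i).* It suffices to construct, on each forbidden graph, a pair of families of $2\times2$ matrices that satisfies (13), is not linked, and has $C$ equal to a positive multiple of $Id$. Indeed, extending by zero from an induced subgraph preserves these properties. After normalization, the pair comes from a rank-two image $UV^T$, because each group has at least two indices.

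Let

$$O=\frac15\begin{pmatrix}0&4&-3\\0&3&4\\5&0&0\end{pmatrix},\qquad y=\frac13\begin{pmatrix}1\\2\\2\end{pmatrix},\qquad x=Oy=\frac1{15}\begin{pmatrix}2\\14\\5\end{pmatrix}.$$

Let the columns of $V$ be an orthonormal basis of $y^\perp$, let $U=OV$, and use singleton groups. All rows of $U$ and $V$ are nonzero. Since $O$ is orthogonal, the solutions of $YV=U$ and $Y^TU=V$ are

$$Y=O-\tau xy^T,\qquad\operatorname{diag}Y=\tfrac1{45}(-2\tau,\ 27-28\tau,\ -10\tau). \tag{14}$$

They are contractions for $\tau\in[0,2]$. Each diagonal entry vanishes for some such $\tau$. The necessity of (13), applied with one missing pixel, therefore gives $A_i+B_i\preceq Id$ for $i=1,2,3$.

Now let the missing pixels be $(1,1),(2,2)$, or the whole diagonal. The graph is then the domino or the 6-cycle, respectively. Its empty rectangles are single pixels, so (13) holds. However, the first two diagonal entries in (14) never vanish together, so the pair is not linked.

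For longer cycles, replace an edge $(i,j)$ of the 6-cycle by a path $i,j',i',j$. Put $A_{i'}=B_{j'}=C$, where $C$ is the common sum before this step. Condition (13) persists, as three cases show:

- If $i'\in S$, the new neighborhood contains $j'$ and the old neighborhood of $S\setminus\{i'\}$.
- If $i\in S$ and $i'\notin S$, it contains $j'$, and $A(S)\preceq C$.
- If neither row is in $S$, nothing changes.

Repeating this step on the new path gives every even length.

Suppose that the resulting pair is linked by $Y$, with the rows of $U$ and $V$ as factors at the six original vertices. The matrices $U_k^TY_{kl}V_l$ have row sums $A_k$ and column sums $B_l$. The new rows and the new columns have the same total, so the first and last edges of the path carry the same matrix. Its columns are multiples of $U_i^T$ and its rows are multiples of $V_j$, so it equals $cU_i^TV_j$ for a scalar $c$.

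Put $c$ in position $(i,j)$ and keep the scalars $Y_{kl}$ on the other five original edges. This gives a $3\times3$ matrix $\tilde Y$ with zero diagonal, $\tilde YV=U$ and $\tilde Y^TU=V$, contrary to (14). $\square$

The masks in (i) include forests, and all masks whose rows have nested sets of missing pixels. For a circular or staircase hole, (13) thus decides optimality for every image.

## 4. Applications to Image Inpainting

Let the hole be a nonempty compact set $D\subset[0,1]^2$. Pixel $(p,q)$ is missing when $(p/M,q/N)\in D$. With $|\cdot|$ denoting Lebesgue measure, put

$$h(D)=\sup\{|S|+|T|:\ S,T\subset[0,1]\text{ nonempty and compact},\ S\times T\subset D\},$$

and define $h(\operatorname{int}D)$ in the same way. For convex $D$, $h(D)$ is the largest half-perimeter of an inscribed axis-parallel rectangle.

The *discrepancy* of $u^0$ is the least $\delta$ such that

$$\Big|\sum_{p/M\in I}x_p^2-|I|\Big|\le\delta$$

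for every interval $I\subset[0,1]$ and every unit vector $x$ in the column space, with the analogous bound for the row space.

**Theorem 4.** *Let $D\subset[0,1]^2$ be nonempty and compact.*

*(i) If $h(D)<1$, there are $\delta,\kappa>0$, depending only on $D$, such that every nonzero image of discrepancy at most $\delta$ is recovered and satisfies (7).*

*(ii) If $h(\operatorname{int}D)>1$, there is $\delta>0$, depending only on $D$, such that no nonzero image of discrepancy at most $\delta$ solves (2).*

**Proof.** (i) Divide $(0,1]$ into $m$ equal half-open intervals, and group the rows and columns accordingly. Let $E_m$ consist of the squares whose closures miss $D$. Let $h_m$ be its Hall number for equal weights.

We claim that $\limsup h_m\le h(D)$. Let $S_m$ and $T_m$ be the unions of the closed intervals of an empty rectangle attaining $h_m$. Along a subsequence realizing the upper limit, they converge in the Hausdorff metric to nonempty compact sets $S$ and $T$. Every point of $S_m\times T_m$ is within $\sqrt2/m$ of $D$, so $S\times T\subset D$. Every neighborhood of $S$ eventually contains $S_m$, so $\limsup|S_m|\le|S|$ along this subsequence. The same holds for $T$, which proves the claim.

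Fix $m$ with $\eta=1-h_m>0$ and take $\delta=\eta/(4m)$. An image of discrepancy at most $\delta$ has $A_i,B_j\succeq(1-\eta/4)m^{-1}Id$. Thus the groups are nonempty and the image is $\eta/4$-uniform. All pixels in the tiles of $E_m$ are known, so Theorem 2 gives (7) with $\kappa=\eta^3/884$.

(ii) Choose compact sets with $S\times T\subset\operatorname{int}D$ and $|S|+|T|>1$. Enlarge them to finite unions of disjoint intervals, $\ell$ intervals in all, keeping $S\times T\subset D$. Use singleton groups and take $\delta<(|S|+|T|-1)/\ell$. The pixels in $S\times T$ then form an empty rectangle to which the last assertion of Lemma 4 applies. $\square$

Table 1 lists exact values for four shapes contained in the unit square. In each case, $h(D)=h(\operatorname{int}D)$.

**Table 1.** Thresholds given by Theorem 4, for $0<w<1$.

| Missing region | $h(D)$ | Critical size | Missing area at that size |
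|---|---|---|---|
| Axis-parallel square of side $w$ | $2w$ | $w=1/2$ | $1/4$ |
| Disc of radius $w\le1/2$ | $2\sqrt2\,w$ | $w=1/\sqrt8$ | $\pi/8$ |
| Diagonal scratch $\lvert x-y\rvert\le w$ | $2w$ | $w=1/2$ | $3/4$ |
| Complement of the band $\lvert x-y\rvert<w$ | $1-w$ | none, since $h(D)<1$ | not applicable |

Small discrepancy allows the rank to be proportional to the side length. Consider a real texture

$$u^0_{pq}=\sum_kc_ke^{2\pi\mathrm i(p\omega_k+q\omega_k')}.$$

Suppose that the distinct $\omega_k$ are $\Delta/M$-separated and the distinct $\omega_k'$ are $\Delta/N$-separated modulo one, where $\Delta>1$. By the Montgomery–Vaughan inequality [19], for coefficients $z_k$ at the distinct frequencies and any $\ell$ consecutive integers $p$,

$$\bigg|\sum_p\Big|\sum_kz_ke^{2\pi\mathrm ip\omega_k}\Big|^2-\ell\sum_k|z_k|^2\bigg|\le\frac M\Delta\sum_k|z_k|^2.$$

Comparing an interval with the full range, and doing the same for the rows, shows that the discrepancy is at most $2/(\Delta-1)+1/\min\{M,N\}$.

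Beyond the threshold, Theorem 1 describes the loss of contrast for uniform images. Suppose that a single rectangle is missing, with weights $a,b<1$ and $a+b>1$. Solving (6) for the resulting four tiles shows that $u^{s,t}$ multiplies the missing block by

$$\sqrt{\frac{(1-a)(1-b)}{ab}}.$$

For $a=b=2/3$, this minimizer reproduces the correct pattern at half of its intensity.

We now return to (1), and to images that are only close to the class considered above.

**Corollary 1.** *Suppose that $u^0$ satisfies (7) with $\kappa\in(0,1]$. Let $v\in\Omega$ be any image, and let $u_\mu$ solve (1) with data $P_\Lambda v$. Then*

$$\|u_\mu-v\|_*\le\frac2\kappa\big(\|v-u^0\|_*+\mu\min\{M,N\}\big).$$

**Proof.** Put $e=P_\Lambda(u_\mu-v)$, $H=u_\mu-v-e$ and $d=\|v-u^0\|_*$. Optimality gives $\|u_\mu\|_*-\|v\|_*\le-\|e\|_F^2/(2\mu)$. By (7),

$$\kappa\|H\|_*\le\|v+H\|_*-\|v\|_*+2d\le2d+\|e\|_*-\frac{\|e\|_F^2}{2\mu}.$$

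Hence $\kappa\|u_\mu-v\|_*\le2d+2\sqrt{\min\{M,N\}}\,\|e\|_F-\|e\|_F^2/(2\mu)$. Maximizing over $\|e\|_F$ completes the proof. $\square$

**Remark 2.** Let $\Omega$ be the nonnegative orthant or a box $[0,c]^{M\times N}$, and let $u^0\in\Omega$. Every competitor used for Theorems 1, 2 and 4 multiplies the pixels of $u^0$ by factors in $[0,1]$. These theorems therefore remain true when (2) is restricted to $\Omega$. Imposing the pixel range does not move their thresholds.

**Remark 3.** Our results concern minimizers and do not use the convergence theorem of [1], which needs an extra hypothesis when the constraint is active. For example, take $f=0$, $g(x)=\frac12(x_1-1)^2+x_2^2$, $\Omega=\{x_1=x_2\}$ and unit stepsize. The iteration in [1] fixes $(3/7,3/7)$, whereas the constrained minimizer is $(1/3,1/3)$.

## 5. Conclusions

For uniform images, including rank-one images without zero pixels, recovery by nuclear norm inpainting is decided by connectivity and a weighted Hall condition. The threshold persists, with a margin, for nearly uniform images of any rank, and it extends to compact holes in images of small discrepancy. With tiles of size at least $2\times2$, the matrix Hall condition decides optimality for all images exactly on the distance-hereditary masks.

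Three questions remain open here. We have not determined the best margin between $\varepsilon$ and $2\varepsilon$ in Theorem 2. Theorem 3 does not address uniqueness. Theorem 4 does not cover the case $h(\operatorname{int}D)\le1\le h(D)$.

## References

1. Suantai, S.; Kankam, K.; Cholamjiak, P. A projected forward-backward algorithm for constrained minimization with applications to image inpainting. *Mathematics* **2021**, *9*, 890.
2. Candès, E.J.; Recht, B. Exact matrix completion via convex optimization. *Found. Comput. Math.* **2009**, *9*, 717–772.
3. Hariri, E. Optimal matrix completion. *arXiv* **2026**, arXiv:2611.40571.
4. Yan, H.; Cao, Y.; Tong, Y.; Zhang, Q.; Lu, C.; Hu, X.; Zhou, B. Achieving order-optimal matrix completion via nuclear norm minimization. *arXiv* **2026**, arXiv:2612.05894.
5. Yi, J.; Xu, W. Necessary and sufficient null space condition for nuclear norm minimization in low-rank matrix recovery. *arXiv* **2018**, arXiv:1802.05234.
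6. Bhojanapalli, S.; Jain, P. Universal matrix completion. In *Proceedings of the 31st International Conference on Machine Learning*, 2014.
7. Liu, G.; Liu, Q.; Yuan, X.-T.; Wang, M. Matrix completion with deterministic sampling: Theories and methods. *arXiv* **2018**, arXiv:1805.02313.
8. Capponi, A.; Stojnic, M. Causal inference (C-inf): Closed form worst case typical phase transitions. *arXiv preprint*, **2023**.
9. Cosse, A.; Demanet, L. Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation. *Found. Comput. Math.* **2021**, *21*, 891–940.
10. Chatterjee, S. A deterministic theory of low rank matrix completion. *IEEE Trans. Inf. Theory* **2020**, *66*, 8046–8055.
11. Arveson, W. Operator algebras and invariant subspaces. *Ann. Math.* **1974**, *100*, 433–532.
12. Heinosaari, T.; Miyadera, T.; Ziman, M. An invitation to quantum incompatibility. *J. Phys. A* **2016**, *49*, 123001.
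13. Grone, R.; Johnson, C.R.; Sá, E.M.; Wolkowicz, H. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.* **1984**, *58*, 109–124.
14. Arveson, W. Interpolation problems in nest algebras. *J. Funct. Anal.* **1975**, *20*, 208–233.
15. Recht, B.; Fazel, M.; Parrilo, P.A. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.* **2010**, *52*, 471–501.
16. Watson, G.A. Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.* **1992**, *170*, 33–45.
17. Gale, D. A theorem on flows in networks. *Pac. J. Math.* **1957**, *7*, 1073–1082.
18. Bandelt, H.-J.; Mulder, H.M. Distance-hereditary graphs. *J. Comb. Theory Ser. B* **1986**, *41*, 182–208.
19. Montgomery, H.L.; Vaughan, R.C. Hilbert's inequality. *J. Lond. Math. Soc.* **1974**, *8*, 73–82.
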